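# Minimum Rényi pseudodistance estimation with many regressors: a sharp condition for joint asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castilla, Jaenada and Pardo proved that the minimum Rényi pseudodistance estimator is consistent and asymptotically normal for independent, not identically distributed observations. Their main application is normal linear regression with a fixed number of bounded regressors. We treat this model with an arbitrary fixed design and a growing number $p$ of regressors. Let $\Lambda$ be the sum of the fourth powers of the entries of the hat matrix. We prove that the whole estimator, scale included, is within $C(\sqrt\Lambda+\sqrt{p/n})$ of an explicit normal law in total variation. An Edgeworth expansion shows that the term $\sqrt\Lambda$ cannot be improved. Under a mild leverage condition, $\Lambda\to0$ is also necessary for approximation by any normal law. The resulting threshold is $p=o(n^{3/4})$, and typical designs attain it. We deduce Wald-type tests that are valid for any number of restrictions.

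## 1 Introduction

Minimum divergence estimators give up a little efficiency in return for robustness. The family based on Rényi's pseudodistance (RP) needs no density estimate. It goes back to Jones et al. [9] and was developed by Broniatowski et al. [3]. Following the work of Ghosh and Basu [6] on the density power divergence, Castilla, Jaenada and Pardo [4] extended it to independent, not identically distributed observations. Their Theorems 3.1 and 3.2 give a consistent root of the estimating equations and the joint normality of all its coordinates. Their Theorem 6.2 specializes this to the multiple linear regression model (MLRM), with $p$ fixed, bounded regressors and leverages of order $1/n$.

Robust regression with growing $p$ starts with Huber [7]. For suitable designs with $(p\log n)^{3/2}=o(n)$, Portnoy [15] obtained a normal approximation covering linear contrasts and the usual quadratic form. Mammen [12] derived a stochastic expansion when the maximal leverage is $o(n^{-1/3}(\log n)^{-2/3})$. Both conditions force $p=o(n^{2/3})$. Smucler [17] treated contrasts for bounded losses, essentially when $p^3=o(n)$. Lei et al. [10] allow $p$ proportional to $n$, for single coordinates and strongly convex losses. For the whole vector, Shao and Zhang [16] and Bachoc and Fathi [1] give error bounds based on comparison with a sum of independent terms.

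The aim of this paper is to determine when the joint normality proved in [4] holds in the MLRM, uniformly over all Borel sets. The answer depends on one number computed from the design, and it allows dimensions beyond $n^{2/3}$. We do not linearize the regression estimator. Instead we integrate by parts repeatedly in its estimating equations. Iterating Stein's identity to produce cumulants is an idea of Barbour [2] and of Nourdin and Peccati [13]. Fathi [5] used a related iteration to exploit vanishing third moments, and Gaussian Poincaré inequalities were applied to regression estimators in [10].

Section 2 defines the estimator. Section 3 states the main results and Section 4 applies them to Wald-type tests. Section 5 concludes, and the proofs are in the Appendix.

## 2 The minimum RP estimator in the multiple linear regression model

Consider
$$Y_i=X_i^T\beta^*+\sigma^*\varepsilon_i,\qquad i=1,\dots,n,$$
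where the $\varepsilon_i$ are independent $N(0,1)$ variables and the fixed matrix $\mathbb X$ with rows $X_i^T$ has full column rank $p<n$. Fix $\alpha>0$. Up to a constant factor, the objective function of [4] is
$$\sum_{i=1}^n\sigma^{-\alpha/(1+\alpha)}\exp\Big(-\frac{\alpha(Y_i-X_i^T\beta)^2}{2\sigma^2}\Big).\tag{1}$$
Its stationary points are called *roots*. We put
$$x_i=(\mathbb X^T\mathbb X)^{-1/2}X_i,\qquad H_{ij}=x_i\cdot x_j,\qquad h_i=H_{ii},$$
$$\kappa=\frac pn,\qquad W=\sum_ih_ix_ix_i^T,\qquad \Lambda=\sum_{i,j}H_{ij}^4 .$$
Since $\sum_jH_{ij}^2=h_i$ and $\sum_ih_i=p$,
$$\max(\kappa^2,\;p^4/n^3)\le\Lambda\le p\max_ih_i^2.\tag{2}$$

The function (1) is unbounded, as one sees by fitting one observation exactly and letting $\sigma\to0$. As in [4], the theory must therefore concern a local maximum. We use the standardized parameters $b=(\mathbb X^T\mathbb X)^{1/2}(\beta-\beta^*)/\sigma^*$ and $s=\log(\sigma/\sigma^*)$, and the set
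$$\mathcal N=\{(b,s):\ \max_i|x_i\cdot b|\le\delta,\ |s|\le\delta\},$$
where $\delta>0$ is a small constant depending only on $\alpha$. The estimator $(\hat\beta,\hat\sigma)$, with standardized form $(\hat b,\hat s)$, is a measurable maximizer of (1) over $\mathcal N$. Theorem 3.1 identifies it from the data alone.

Throughout, $|\cdot|$ is the Euclidean (Frobenius) norm of a vector, matrix or tensor, and $\|\cdot\|$ is the operator norm.

## 3 Consistency and asymptotic distribution

For $a>0$ let $\psi_a(r)=(1+a)^{3/2}re^{-ar^2/2}$ and
$$v(a)=\frac{(1+a)^3}{(1+2a)^{3/2}},\qquad c_4(a)=\operatorname{cum}_4\big(\psi_a(\varepsilon_1)-v(a)\varepsilon_1\big),$$
$$c_1(a)=\frac{3v(a)^2(1+a+a^2)}{(1+a)(1+2a)}-\frac{2(1+a)^{9/2}}{(1+3a)^{5/2}}-v(a),$$
where $\operatorname{cum}_4$ is the fourth cumulant. We write $v,c_1,c_4$ for the values at $a=\alpha$, and define
$$v_\sigma=\frac{v(2+4\alpha+3\alpha^2)}{4(1+2\alpha)},\qquad \gamma=2v_\sigma-\frac v2>0,\qquad c_2=\frac{6\alpha^2\gamma v}{(1+\alpha)(1+2\alpha)},$$
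$$\Sigma_n=(v+c_2\kappa)I_p+c_1W.$$
The numbers $v$ and $v_\sigma$ are the asymptotic variances in [4]. In the following theorems $\Lambda_0,c,C$ are positive constants depending only on $\alpha$.

**Theorem 3.1.** *If $\Lambda\le\Lambda_0$, then with probability at least $1-C\Lambda$ the estimator is the only root in $\mathcal N$. It is then also the only root satisfying*
$$\max_i|X_i^T(\beta-\tilde\beta)|\le\delta\tilde\sigma/2,\qquad|\log(\sigma/\tilde\sigma)|\le\delta/2,$$
*where $\tilde\beta$ is the least squares estimator and $\tilde\sigma^2$ the residual mean square. As $\Lambda\to0$, $\max_i|x_i\cdot\hat b|+|\hat s|=O_P(\Lambda^{1/8})$.*

**Theorem 3.2.** *Let $\Lambda\le\Lambda_0$, and let $\phi_n$ be the density of $N(0,\Sigma_n)$.*

*(a) The joint law satisfies*
$$d_{TV}\Big(\mathcal L\big(\hat b,\sqrt n(\hat s+\gamma\kappa)\big),\ N(0,\Sigma_n)\otimes N(0,v_\sigma)\Big)\le C\big(\sqrt\Lambda+\sqrt\kappa\big).$$

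*(b) With $D=\frac{c_4}{24}\sum_i(x_i\cdot\nabla)^4$, every Borel set $B\subset\mathbb R^p$ satisfies*
$$\Big|P(\hat b\in B)-\int_B(\phi_n+D\phi_n)\Big|\le C\big(\Lambda^{5/8}+\sqrt\kappa\big).$$

By (2), both bounds tend to zero when $\Lambda\to0$, with no other assumption on the design. For the converse, let $d_n$ be the infimum of $d_{TV}(\mathcal L(\hat b),\nu)$ over *all* normal laws $\nu$ on $\mathbb R^p$. We use the following condition.

**L.** For some fixed integer $\ell\ge4$, $\sum_ih_i^\ell\to0$.

It holds if $\Lambda\to0$, and also if $\max_ih_i=O(n^{-t})$ for some $t>0$.

**Theorem 3.3.** *(a) If $\Lambda\le\Lambda_0$, then $d_n\ge c\sqrt\Lambda-C\sqrt\kappa$.*

*(b) Under condition L, $d_n\to0$ if and only if $\Lambda\to0$.*

**Remark 3.4.** For fixed $p$, the condition $\Lambda\to0$ is just $\max_ih_i\to0$. Under the assumptions of [4], the bound in Theorem 3.2(a) is $O(n^{-1/2})$, and Theorem 6.2 of [4] follows by the delta method.

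For growing $p$, (2) and Theorem 3.3(b) show that $p=o(n^{3/4})$ is necessary under L. This range is attained. Suppose $\mathbb X$ is drawn with independent standard normal entries and then held fixed. Then $h_i$ is $\mathrm{Beta}(p/2,(n-p)/2)$. Given $h_i$, the vector $(H_{ij})_{j\ne i}$ is uniform on a sphere of squared radius $h_i(1-h_i)$. Hence $E\Lambda\le C(p^4/n^3+p^2/n^2)$.

The threshold does depend on the design. A balanced one-way layout has $\Lambda=p^3/n^2$, so its threshold is $n^{2/3}$.

Two sequences of normal laws, with covariance eigenvalues bounded away from $0$ and $\infty$, merge in total variation exactly when their means and covariance matrices merge in Euclidean norm. Theorem 3.2 therefore also gives the range of validity of the limit law of [4].

**Corollary 3.5.** *Let $\Lambda\to0$. Then $d_{TV}(\mathcal L(\hat b),N(0,vI_p))\to0$ if and only if $|c_1W+c_2\kappa I_p|\to0$. The law of $(\hat b,\sqrt n\hat s)$ merges with $N(0,vI_p)\otimes N(0,v_\sigma)$ if and only if, in addition, $p^2=o(n)$.*

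With equal leverages, the norm in the corollary is $|c_1+c_2|p^{3/2}/n$. For $\alpha=1/2$, for example, $c_1+c_2\approx0.53$, so the covariance correction is needed from $p\asymp n^{2/3}$ on.

## 4 Wald-type tests

Let $M$ be a $p\times r$ matrix of rank $r$, and consider $H_0:M^T\beta^*=m$.

**Definition 4.1.** With $Q=M^T(\mathbb X^T\mathbb X)^{-1/2}$, the corrected Wald-type statistic is
$$\mathcal W_n=\frac{(M^T\hat\beta-m)^T(Q\Sigma_nQ^T)^{-1}(M^T\hat\beta-m)}{e^{2\gamma\kappa}\,\hat\sigma^2}.$$

**Corollary 4.2.** *If $\Lambda\le\Lambda_0$ and $H_0$ holds, then $d_{TV}(\mathcal L(\mathcal W_n),\chi_r^2)\le C(\sqrt\Lambda+\sqrt\kappa)$ for every $r\le p$ and every $M$.*

Indeed, under the normal law of Theorem 3.2(a) the statistic is $e^{-2N/\sqrt n}\chi^2_r$, with an independent $N\sim N(0,v_\sigma)$. Multiplying a $\chi_r^2$ variable by $e^t$ changes its law by at most $C\sqrt r|t|$ in total variation.

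## 5 Concluding remarks

In the normal MLRM, the joint normality of the minimum RP estimator is governed by $\Lambda$. When $\Lambda\to0$ and $\kappa=o(\Lambda)$, the distance from $\hat b$ to the nearest normal law is of exact order $\sqrt\Lambda$. The proofs use the normality of the errors, so they do not cover the other parametric families allowed in [4]. We also do not know whether condition L can be removed from Theorem 3.3(b).

## A Proof of results

### A.1 Notation and standard tools

By equivariance we take $\beta^*=0$, $\sigma^*=1$ and $X_i=x_i$. The data are then $\varepsilon$, and $\sum_ix_ix_i^T=I$. Put $z=\sum_i\varepsilon_ix_i$ and $\partial_i=\partial/\partial\varepsilon_i$. In scalar expressions such as $E\psi^2$, the argument is a standard normal variable.

Fix $\ell\ge4$ and set
$$\eta=\Big(\sum_ih_i^\ell\Big)^{1/(2\ell)},\qquad\Delta=\eta\sqrt\Lambda .$$
We assume that $\eta$ is sufficiently small, and constants may depend on $\alpha$ and $\ell$. Only Theorem 3.3(b) needs $\ell>4$ and large $\Lambda$. For $\ell=4$ we have $\eta\le\Lambda^{1/8}$. In general
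$$\kappa\le\max_ih_i\le\eta^2,\qquad n\kappa^4\le\sum_ih_i^4\le\Lambda\le p,\qquad\eta^5\le\Delta,\qquad\sum_ih_i^5\le\Delta^2.$$
Jensen's inequality in an eigenbasis of $W$ gives $\operatorname{tr}W^q\le\sum_ih_i^{q+1}$ for $q\ge1$. Thus the numbers $\nu_i=x_i\cdot Wx_i=\sum_jH_{ij}^2h_j$ satisfy $\sum_i\nu_i^2\le\operatorname{tr}W^3\le\Lambda$.

We write $\xi\prec t$ if $(E|\xi|^q)^{1/q}\le C_qt$ for every $q\ge1$. Such bounds multiply by Hölder's inequality, and they pass to sums of squares by Minkowski's inequality. We use four standard facts.

**(T1)** For tensors $y_i$, $|\sum_ix_i\otimes y_i|^2\le\sum_i|y_i|^2$, because $(H_{ij})$ is a projection.

**(T2)** Let $F(\varepsilon)$ be locally Lipschitz with values in a Euclidean space. If $\nabla F\prec t$, then $F-EF\prec t$. This is the Gaussian Poincaré inequality in $L^q$ [14].

**(T3)** For symmetric matrices $A_i$ and independent random signs, $E\operatorname{tr}(\sum_i\pm A_i)^{2q}\le C_q\operatorname{tr}(\sum_iA_i^2)^q$ [11]. By symmetrization and the bound on $\operatorname{tr}W^q$, it follows that $\|\sum_ig(\varepsilon_i)x_ix_i^T\|\prec\eta$ for bounded centred $g$.

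**(T4)** Let $\mathcal B$ be the class of smooth functions $g(e,u)$ that are bounded together with all their derivatives. Put
$$\bar g(u)=Eg(\varepsilon_1,u),\qquad Sg(e,u)=\int_0^1E\,(\partial_eg)\big(te+\sqrt{1-t^2}\,\varepsilon_1,u\big)\,dt .$$
Then $Sg\in\mathcal B$ and $g-\bar g=(e-\partial_e)Sg$. In particular $E[(\partial_ef)Sg]=\operatorname{Cov}(f,g)$. The operator $S$ reverses parity under $(e,u)\mapsto(-e,-u)$. For a Lipschitz $u_i(\varepsilon)$ and a locally Lipschitz $\Phi(\varepsilon)$ with $\Phi,\nabla\Phi\in L^2$, integration by parts gives
$$E[g\Phi]=E[\bar g\Phi]+E[(\partial_uSg)(\partial_iu_i)\Phi]+E[(Sg)\partial_i\Phi],\tag{3}$$
with all functions evaluated at $(\varepsilon_i,u_i)$.

### A.2 The root at a fixed scale

Fix any $a\in[\alpha,2\alpha]$, and write $\psi=\psi_a$ and $\omega=v(a)>1$. Then $E\psi'=1$ and $E\psi^2=\omega$. From now on $b$ denotes the following map.

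**Lemma A.1.** *There are an odd $C$-Lipschitz map $b(\varepsilon)\in\mathbb R^p$ and a $C$-Lipschitz function $\chi(\varepsilon)\in[0,1]$ with the following properties. Put $u_i=x_i\cdot b$, $r_i=\varepsilon_i-u_i$ and $A=\sum_i\psi'(r_i)x_ix_i^T$.*

*(i) $Vb\prec|V|$ for every deterministic matrix $V$. Also $\max_i|u_i|+\|A-I\|\prec\eta$, and $1_{\{\chi<1\}}+|\nabla\chi|\prec\eta^k$ for every fixed $k$.*

*(ii) On $\{\chi>0\}$ we have $\max_i|u_i|<\delta/2$, $A\succeq I/2$ and $\sum_i\psi(r_i)x_i=0$. There $b$ is smooth and $\partial_ib=\psi'(r_i)Rx_i$, where $R=A^{-1}$.*

*Proof.* We take $\delta\le1/4$ with $\delta\sup|\psi''|\le1/4$ for all $a\in[\alpha,2\alpha]$. Let $A_0=\sum_i\psi'(\varepsilon_i)x_ix_i^T$ and $\mathcal C=\{y:\max_i|x_i\cdot y|\le\delta\}$, and let $\Psi'=\psi$. On the symmetric set $\{\|A_0-I\|\le1/4\}$, the function $y\mapsto\sum_i\Psi(\varepsilon_i-x_i\cdot y)$ has Hessian at least $I/2$ on $\mathcal C$. Let $b$ be its minimizer over $\mathcal C$, which is odd in $\varepsilon$. For two points $\varepsilon,\varepsilon'$ of this set, the optimality conditions and (T1) give
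$$\tfrac12|b-b'|\le\Big|\sum_i\big(\psi(\varepsilon_i-x_i\cdot b')-\psi(\varepsilon_i'-x_i\cdot b')\big)x_i\Big|\le C|\varepsilon-\varepsilon'|.$$
Extend $b$ to $\mathbb R^n$ by Kirszbraun's theorem and take the odd part.

Since $Eb=0$, (T2) gives $Vb\prec|V|$. In particular $u_i\prec\sqrt{h_i}$, so $E\max_i|u_i|^{2q}\le C_q\eta^{2q}$ for $q\ge\ell$. Also $\|A_0-I\|\prec\eta$ by (T3), and $\|A-A_0\|\le C\max_i|u_i|$.

Let $\chi$ be the piecewise linear function of $\|A_0-I\|+\max_i|u_i|$ that equals $1$ below $\delta/4$ and $0$ above $\delta/2$. Markov's inequality completes (i). On $\{\chi>0\}$ the constraint is inactive, and the implicit function theorem gives (ii). ∎

Estimates involving $R$ are always meant on $\{\chi>0\}$. We shall use two consequences of the lemma. First, $E\chi\ge1/2$, and
$$F-EF\prec t\quad\text{implies}\quad E[\chi F]=E\chi\,EF+O(\eta^5t).\tag{4}$$
Second, for even $g\in\mathcal B$, (3) with $\Phi=\chi$ gives
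$$E\big[\chi(g(\varepsilon_i,u_i)-\bar g(0))\big]=O(h_i+E|\partial_i\chi|),\tag{5}$$
and the vector $(E|\partial_i\chi|)_i$ has norm $O(\Delta)$.

Put $K_{ij}=x_i\cdot Rx_j$. Differentiating $A$ gives
$$\partial_i(Rx_i)=-\psi''(r_i)K_{ii}Rx_i+w_i,\qquad w_i=\psi'(r_i)R\sum_j\psi''(r_j)K_{ij}^2x_j.\tag{6}$$
Let $\tau_i=Eu_i^2\le Ch_i$. Let $\mathrm{He}_j(u_i)$ be the monic Hermite polynomial with variance $\tau_i$, so that $\mathrm{He}_2(u_i)=u_i^2-\tau_i$ and $\mathrm{He}_3(u_i)=u_i^3-3\tau_iu_i$. Define
$$M_j=\sum_i\mathrm{He}_j(u_i)\,x_i^{\otimes(4-j)},\qquad j=0,1,2,3.$$

**Lemma A.2.** *We have*
$$M_j\prec\sqrt\Lambda,\qquad\sum_i(K_{ii}-h_i)^2\prec\Lambda,\qquad\sum_i|w_i|^2\prec\Delta^2.$$

*Proof.* We have $|M_0|^2=\Lambda$. For $j\ge1$, $EM_j=0$ and $\nabla_bM_j=jM_{j-1}$. The first bound follows from (T2) by induction.

For the second, write
$$K_{ii}-h_i=-\sum_jH_{ij}^2(\psi'(r_j)-1)+(A-I)x_i\cdot R(A-I)x_i .$$
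Here $(A-I)x_i=\sum_j(\psi'(\varepsilon_j)-1+O(|u_j|))H_{ij}x_j\prec\sqrt{\nu_i}$ by (T1) and (T2). So the quadratic terms form a vector $\prec\sqrt\Lambda$. The vector of linear terms has a gradient of norm at most $C\sqrt\Lambda$, because $\varepsilon\mapsto(r_j)_j$ is Lipschitz. The matrix $(H_{ij}^2)$ has operator norm at most $1$, so by (5) the $\chi$-weighted mean of this vector has norm $O((\sum_i\nu_i^2)^{1/2}+\Delta)$. Now apply (T2) and (4).

For the third, consider the array $(\sum_j\psi''(r_j)K_{ij}^2x_j)_i$. By (T1), replacing $K_{ij}$ by $H_{ij}$ changes it by a quantity of squared norm at most a constant times
$$\sum_{i,j}(K_{ij}^2-H_{ij}^2)^2=\big\langle M_0,\big((R-I)^{\otimes2}\otimes(R+I)^{\otimes2}\big)M_0\big\rangle\prec\eta^2\Lambda.$$
Replacing $r_j$ by $\varepsilon_j$ then costs at most $C\Lambda\max_ju_j^2\prec\Delta^2$. The remaining array is centred, and its squared gradient is at most $C\sum_{i,j}H_{ij}^4h_j\le C\Delta^2$. Apply (T2). ∎

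### A.3 An approximate Stein identity

**Lemma A.3.** *(a) $\sum_i(\tau_i-\omega h_i)^2\le C\Lambda$.*

*(b) For $\lambda\in\{0,1\}$ there are bounded constants $c_1^\lambda,c_4^\lambda$, depending only on $a$, with the following property. If $\Theta=b-\lambda z$ and $F$ is smooth with $\nabla^kF(\Theta)\prec1$ for all $k\ge1$, then*
$$E\chi\Big[\Theta\cdot\nabla F(\Theta)-\big\langle(\omega-\lambda)I+c_1^\lambda W,\nabla^2F(\Theta)\big\rangle-\frac{c_4^\lambda}6\big\langle M_0,\nabla^4F(\Theta)\big\rangle\Big]=O(\Delta).$$
*Moreover $c_1^0=c_1(a)$ and $c_4^0=c_4(a)$.*

*Proof.* Call a smooth field $G:\mathbb R^p\times\mathbb R^p\to\mathbb R^p$ *admissible* if $\nabla^kG(b,z)\prec1$ for all $k\ge0$.

*Step 1: repeated integration by parts.* Let $P$ be a polynomial in formal variables $K,X,Y,Z$ with coefficients in $\mathcal B$. Define
$$[P]=[P]_G=E\Big[\chi\sum_iP_i\,(x_i\cdot G)(b,z)\Big],$$
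where $P_i$ results from the substitution
$$e=\varepsilon_i,\quad u=u_i,\quad K=K_{ii},\quad X=x_i\cdot\nabla_b,\quad Y=(Rx_i)\cdot\nabla_b,\quad Z=x_i\cdot\nabla_z .$$
The derivatives act on $G$ only. Inside such polynomials, $\psi$ means $\psi(e-u)$. We also use the bracket with factors $u,h,\tau,\mathrm{He}_j$, which stand for $u_i,h_i,\tau_i,\mathrm{He}_j(u_i)$.

Apply (3) to each coefficient of $P$, using $\partial_iu_i=K_{ii}\psi'(r_i)$ and (6). This gives
$$[P]=[\bar P]+[\mathcal DSP]+O(\Delta),\qquad\mathcal D=\psi'Y+Z+K\psi'\partial_u-K\psi''(K\partial_K+Y\partial_Y).\tag{7}$$
Indeed, each omitted term pairs a derivative of $G$ with a tensor $\sum_ix_i\otimes y_i$ in which $|y_i|\le C(|w_i|+|\partial_i\chi|)$. It is $O(\Delta)$ by (T1) and Lemmas A.1 and A.2.

Give $u,X,Y,Z$ weight $1$ and $K$ weight $2$. A monomial of weight at least $5$ with a bounded coefficient has $y_i\prec h_i^{5/2}$, so it also contributes $O(\Delta)$. Each use of $\mathcal DS$ raises the weight in $K,X,Y,Z$ by at least $1$. Five applications of (7), followed by Taylor expansion in $u$, therefore give
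$$[P]=\Big[\text{terms of weight at most }4\text{ in }\sum_{k=0}^4\overline{(\mathcal DS)^kP}\Big]+O(\Delta).\tag{8}$$
The operator $\mathcal DS$ preserves parity under the simultaneous change of sign of $e,u,X,Y,Z$. For odd $P$, only weights $1$ and $3$ occur in (8).

The estimating equation gives $[\psi]=0$, and $RA=I$ gives $[\psi'Y-X]=0$. At $u=0$ we have $\bar\psi{}'=-1$, $ES\psi=1$ and $E[\psi'S\psi]=\omega$. Apply (8) to $P=\psi-\omega(\psi'Y-X)$ and to $\psi'Y-X$. We obtain
$$[u-\omega X-Z]=[P_3]+O(\Delta),\qquad[Y-X]=[\tilde P_3]+O(\Delta),\tag{9}$$
where $P_3,\tilde P_3$ are polynomials of weight $3$ in $u,K,X,Y,Z$ whose coefficients depend only on $a$.

*Step 2: terms of weight $3$.* Let $L$ denote any of $u,X,Y,Z$. A monomial of weight $3$ is either $KL$, or $u^jm$ with $m$ a monomial of degree $3-j$ in $X,Y,Z$. By (T1) and Lemma A.2, $[KL]=[hL]+O(\Delta)$. Also $u^j=\mathrm{He}_j+\binom j2\tau u^{j-2}$ for $j\le3$. Up to $O(\Delta)$, only two kinds of term remain.

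* *Hermite terms* $[\mathrm{He}_jm]$. These pair $M_j$ with a derivative of $G$, so they are $O(\sqrt\Lambda)$. Replacing $Y$ by $X$ in them costs $O(\Delta)$, since $\|R-I\|\prec\eta$.
* *Leverage terms* $[tL]$ with $t\in\{h,\tau\}$. These satisfy $[tL]_G=[L]_{W_tG}$, where $W_t=\sum_it_ix_ix_i^T$.

Now apply (9) to the field $W_tG$. Its Hermite terms are $O(\Delta)$ because $\|W_t\|\le C\eta^2$. Its leverage terms are $[L]_{W_{t'}W_tG}=O(|W_{t'}W_t|)$, where Lemma A.1(i) is used for $L=u$. Since $0\preceq W_t\preceq CW$, we have $|W_{t'}W_t|^2\le C\operatorname{tr}W^4\le C\Delta^2$. Hence
$$[t(u-\omega X-Z)]=O(\Delta),\qquad[t(Y-X)]=O(\Delta).\tag{10}$$
It follows that every admissible $G$ satisfies
$$[u-\omega X-Z]_G=E\chi\operatorname{tr}(V\nabla_bG+V'\nabla_zG)+O(\sqrt\Lambda),\tag{11}$$
where $V,V'$ are fixed linear combinations of $W$ and $W_\tau$ with bounded coefficients.

Take $G=\Gamma b$, where $\Gamma=\sum_iq_ix_ix_i^T$ and $\sum_iq_i^2\le1$. Then $|\Gamma|\le1$, so $G$ is admissible. Also $|\operatorname{tr}V\Gamma|\le C\sum_i|q_i|\nu_i\le C\sqrt\Lambda$. Thus (11) reads $E\chi\sum_iq_i(u_i^2-\omega h_i)=O(\sqrt\Lambda)$. By (T2), $b\cdot\Gamma b-E[b\cdot\Gamma b]\prec1$. So (4) gives $\sum_iq_i(\tau_i-\omega h_i)=O(\sqrt\Lambda)$, which proves (a).

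*Step 3: removing the Hermite factors.* Let $1\le j\le3$ and let $m$ be a monomial of degree $3-j$ in $X,Z$. As functions of $(b,z)$, put
$$\Phi_i=m_i(x_i\cdot G),\qquad\tilde G=\sum_i\mathrm{He}_{j-1}(u_i)\Phi_ix_i .$$
By (T1) and the identity $\sum_i|\nabla^l(x_i\cdot G)|^2=|\nabla^lG|^2$,
$$|\nabla^k\tilde G|\le C_k\max_i(u_i^2+h_i)\sum_{l\le k+2}|\nabla^lG|\prec\eta^2 .$$
So (11) holds for $\tilde G$ with error $O(\eta^2\sqrt\Lambda)$. Using $u\,\mathrm{He}_{j-1}=\mathrm{He}_j+(j-1)\tau\mathrm{He}_{j-2}$, it becomes
$$\begin{aligned}[\mathrm{He}_jm]-[\mathrm{He}_{j-1}(\omega X+Z)m]={}&(j-1)E\chi\sum_i(\omega h_i-\tau_i+x_i\cdot Vx_i)\mathrm{He}_{j-2}(u_i)\Phi_i\\&+E\chi\sum_i\mathrm{He}_{j-1}(u_i)\big(Vx_i\cdot\nabla_b+V'x_i\cdot\nabla_z\big)\Phi_i+O(\Delta).\end{aligned}$$
In the first sum, the deterministic coefficients form a vector of norm $O(\sqrt\Lambda)$, and $\mathrm{He}_{j-2}(u_i)x_i^{\otimes(3-j)}\prec\eta$. So this sum is $O(\Delta)$ by (T1). The second sum pairs $M_{j-1}$ with a tensor $\prec\|V\|+\|V'\|\le C\eta^2$, so it is also $O(\Delta)$.

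By induction, $\mathrm{He}_j$ may be replaced by $(\omega X+Z)^j$ in every Hermite term. In the leverage terms we use (10), and then replace $\tau$ by $\omega h$, which costs $O(\Delta)$ by (a) and (T1). We conclude that
$$[u-\omega X-Z]=\Big[\big(P_3+\tfrac12\omega h\,\partial_u^2P_3\big)\Big|_{u=\omega X+Z,\ Y=X,\ K=h}\Big]+O(\Delta).\tag{12}$$

For $G=\nabla F(b-\lambda z)$ we have $Z=-\lambda X$. The bracket on the right of (12) then has the form $[c_1^\lambda hX+c_4^\lambda X^3/6]$. For $\lambda=1$, one more integration by parts gives
$$E[\chi\,z\cdot G]=E\chi\operatorname{tr}\big(\nabla^2F\,(RA-I)\big)+O(\Delta)=O(\Delta).$$
This proves the identity in (b).

*Step 4: the constants for $\lambda=0$.* Set $Z=0$ and $P=\psi-\omega(\psi'Y-X)$, and let
$$\iota=E(\psi'^2+\psi\psi'')-1,\qquad\vartheta=E[\psi^2\psi']-\omega .$$

First consider the part of $P_3$ free of $K$. Iterating the identity $E[(g-\bar g)e^{Y\psi}]=YE[\psi'(Sg)e^{Y\psi}]$ shows that $\sum_k\overline{(Y\psi'S)^kP}$ is the Taylor series of
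$$\frac{E[Pe^{Y\psi}]}{Ee^{Y\psi}}=(\partial_Y+\omega\partial_u)\mathcal K+\omega X,$$
where
$$\mathcal K(u,Y)=\log Ee^{Y\psi(\varepsilon_1-u)}=\log Ee^{Y\psi(\varepsilon_1)-u\varepsilon_1}-\frac{u^2}2 .$$
So this part is $(\partial_Y+\omega\partial_u)\mathcal K_4$, with $\mathcal K_4=\operatorname{cum}_4(Y\psi(\varepsilon_1)-u\varepsilon_1)/24$.

Next consider the coefficient of $K$. Put $\mathcal D_1=\psi'\partial_u-\psi''Y\partial_Y$. There are four contributions. Using $E[f'Sg]=\operatorname{Cov}(f,g)$ and keeping terms of weight $1$, they are
$$\begin{aligned}\overline{\mathcal D_1S\psi}&=-\operatorname{Cov}\big(\psi(\varepsilon_1-u),\psi'(\varepsilon_1-u)\big)=\iota u,\\ \overline{\mathcal D_1S(-\omega\psi'Y)}&=\omega Y\big(\operatorname{Cov}(\psi,\psi'')+\operatorname{Var}\psi'\big)=\omega\iota Y,\\ \overline{Y\psi'S\mathcal D_1S\psi}&=-YE[\psi\psi'S\psi']=-\tfrac12\vartheta Y,\\ \overline{\mathcal D_1S(Y\psi'S\psi)}&=Y\big(\omega-E[(\psi\psi')'S\psi]-E[\psi\psi'S\psi']\big)=-\tfrac32\vartheta Y.\end{aligned}$$
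Therefore
$$P_3=(\partial_Y+\omega\partial_u)\mathcal K_4+K\big(\iota u+\omega\iota Y-2\vartheta Y\big).$$
Also $\partial_u^2\mathcal K_4=\iota Y^2-uYE\psi'''$. Substituting in (12) and using Euler's identity for homogeneous polynomials, we get
$$c_4^0=24\,\mathcal K_4(\omega,1)=c_4(a),\qquad c_1^0=3\omega\iota-2\vartheta-\omega^2E\psi''' .$$
Gaussian integrals give
$$\iota=\frac{\omega(1-a)}{1+2a}-1,\qquad\vartheta=\frac{(1+a)^{9/2}}{(1+3a)^{5/2}}-\omega,\qquad E\psi'''=-\frac{3a}{1+a}.$$
Hence $c_1^0=c_1(a)$. ∎

**Lemma A.4.** *Let $\ell=4$, $\Lambda\le\Lambda_0$ and $a=\alpha e^{2\gamma\kappa}$. If $\sup|\nabla^kf|\le C_k$ for all $k\ge0$, and $N\sim N(0,\Sigma_n-I)$, then*
$$Ef(b-z)=Ef(N)+\frac{c_4}{24}E\langle M_0,\nabla^4f(N)\rangle+O(\Lambda^{5/8}).$$

*Proof.* First let $a\in[\alpha,2\alpha]$ be arbitrary. Let $N_\lambda\sim N(0,(\omega-\lambda)I+c_1^\lambda W)$. This covariance is positive definite for small $\eta$. Put $f_t(y)=Ef(e^{-t}y+\sqrt{1-e^{-2t}}N_\lambda)$, so that $|\nabla^kf_t|\le C_ke^{-kt}$. Applying Lemma A.3 to $f_t$ and integrating over $t$ gives
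$$Ef(\Theta)-Ef(N_\lambda)=\frac{c_4^\lambda}6\int_0^\infty E\langle M_0,\nabla^4f_t(\Theta)\rangle\,dt+O(\Delta).$$
In particular the left side is $O(\sqrt\Lambda)$. Apply this last bound to the function $e^{4t}\langle M_0,\nabla^4f_t\rangle/\sqrt\Lambda$, and use $E\nabla^4f_t(N_\lambda)=e^{-4t}E\nabla^4f(N_\lambda)$. Since $\Delta+\Lambda\le2\Lambda^{5/8}$, we get
$$Ef(b-\lambda z)=Ef(N_\lambda)+\frac{c_4^\lambda}{24}E\langle M_0,\nabla^4f(N_\lambda)\rangle+O(\Lambda^{5/8}).\tag{13}$$

The constants do not depend on the design, so we may identify them from the design $p=1$, $x_i=n^{-1/2}$. For fixed $t$, (13) then gives
$$E\cos(t(b-\lambda z))=e^{-(\omega-\lambda)t^2/2}\Big(1-\frac{c_1^\lambda t^2}{2n}+\frac{c_4^\lambda t^4}{24n}\Big)+O(n^{-5/4}).$$
Let $\bar\varepsilon$ be the sample mean. When $\chi=1$ and $|\bar\varepsilon|\le\delta/4$, the number $b-z$ is the unique solution $y$ of $\sum_i\psi(\varepsilon_i-\bar\varepsilon-y/\sqrt n)=0$ with $|y|\le\delta\sqrt n/2$. So, outside an event of probability $O(n^{-2})$, it equals a variable independent of $z$. Hence $E\cos(tb)=e^{-t^2/2}E\cos(t(b-z))+O(n^{-2})$. This forces $c_1^1=c_1(a)$ and $c_4^1=c_4(a)$.

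Finally take $a=\alpha e^{2\gamma\kappa}$. Then $\omega=v+c_2\kappa+O(\kappa^2)$, $c_1(a)=c_1+O(\kappa)$ and $c_4(a)=c_4+O(\kappa)$. By the power mean inequality,
$$|\omega I+c_1(a)W-\Sigma_n|\le C(\kappa^2\sqrt p+\kappa|W|)\le C\Big(\sum_ih_i^5\Big)^{1/2}\le C\Delta .$$
Changing a Gaussian covariance by a matrix $V$ changes the expectation of a function $g$ by at most $\frac12|V|\sup|\nabla^2g|$. The lemma follows from (13) with $\lambda=1$. ∎

### A.4 Joint estimation of the scale

From now on $s_0=-\gamma\kappa$ and $a=\alpha e^{-2s_0}$. Let
$$\varphi(r)=\Big(r^2-\frac1{1+\alpha}\Big)e^{-\alpha r^2/2},\qquad\mu=2(1+\alpha)^{-5/2},\qquad s_1=s_0+\frac1{n\mu}\sum_i\varphi(\varepsilon_i).$$
Gaussian integrals give
$$E\varphi=0,\qquad E\varphi''=\mu,\qquad E\varphi^2=\mu^2v_\sigma,\qquad E[\varphi'\psi_\alpha]=2\mu v_\sigma .\tag{14}$$

**Lemma A.5.** *There is an event $\mathcal E$ with $P(\mathcal E^c)\le C\eta^8$ on which (1) is strictly concave on $\mathcal N$ in the standardized parameters, and*
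$$1_{\mathcal E}\sqrt n(\hat s-s_1)\prec\sqrt\Lambda+\sqrt\kappa,\qquad1_{\mathcal E}(\hat b-b)\prec\sqrt\kappa(1+\sqrt\Lambda).$$

*Proof.* We first show that, for an even function $g$ bounded together with all its derivatives,
$$\sum_i\big(g(r_i)-g(\varepsilon_i)\big)-p\,E\Big[\frac\omega2g''-g'\psi\Big]\prec\sqrt p+\sqrt{n\Lambda}.\tag{15}$$
The gradient of the left side has norm at most $C(|b|+|\sum_ig'(\varepsilon_i)x_i|)\prec\sqrt p$. By (T2) and (4), it suffices to bound its $\chi$-weighted mean. Formula (3) gives
$$E\chi\big(g(r_i)-g(\varepsilon_i)\big)=\tfrac12Eg''\,E[\chi u_i^2]+E[\chi K_{ii}\tilde g(\varepsilon_i,u_i)]+O(h_i^2+E|\partial_i\chi|),$$
where $\tilde g=\psi'\partial_uS(g(e-u))$ is even and has mean $-E[g'\psi]$ at $u=0$. Sum over $i$. We may replace $u_i^2$ by $\omega h_i$ by Lemma A.3(a) and (4), then $K_{ii}$ by $h_i$ by Lemma A.2, and then $\tilde g$ by $-E[g'\psi]$ by (5). By the Cauchy–Schwarz inequality and $\sum_ih_i^2\le\sqrt{n\Lambda}$, all errors are $O(\sqrt p+\sqrt{n\Lambda})$. This proves (15).

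Maximizing (1) is the same as minimizing
$$L(y,t)=\sum_i\rho(\varepsilon_i,x_i\cdot y,t/\sqrt n),\qquad\rho(e,u,s)=-\frac1\alpha\exp\Big(-\frac{\alpha s}{1+\alpha}-\frac{\alpha(e-u)^2}{2\exp(2s)}\Big).$$
All derivatives of $\rho$ are bounded for $|s|\le1$. By (T2) and (T3), $\|\nabla^2L(0)-J\|\prec\eta$, where $J=\operatorname{diag}((1+\alpha)^{-3/2}I,\mu)$. For $(y,t/\sqrt n)\in\mathcal N$, the Hessian differs from $\nabla^2L(0)$ by at most $C\delta$ in operator norm, with $C$ depending only on $\alpha$. Let
$$\mathcal E=\{\chi>0,\ \|\nabla^2L(0)-J\|\le\delta,\ |s_1|\le\delta\}.$$
We fix $\delta$ so small that $\nabla^2L\succeq J/2$ throughout $\mathcal N$ on $\mathcal E$. The following estimates are on $\mathcal E$, where the choice of $a$ gives $\nabla_yL(b,\sqrt ns_0)=0$.

The function $\rho_{us}(e,0,s_0)$ is odd in $e$. So (T1) and (T2) give $U:=\sum_i\rho_{us}(\varepsilon_i,u_i,s_0)x_i\prec\sqrt p$. By Taylor's formula and (T1),
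$$|\nabla_yL(b,\sqrt ns)|\le|s-s_0||U|+C\sqrt n(s-s_0)^2\qquad(|s|\le\delta).\tag{16}$$
At $s=s_1$ this is $\prec\sqrt\kappa$, since $s_1-s_0\prec n^{-1/2}$.

For the other component of the gradient,
$$\sqrt n\,\partial_tL(b,\sqrt ns_1)=-\sum_i\varphi(r_i)+s_1\sum_i\rho_{ss}(\varepsilon_i,u_i,0)+O(ns_1^2).$$
By (14), (15) and $p\kappa\le\sqrt{n\Lambda}$,
$$\sum_i\varphi(r_i)-n\mu s_1\prec\sqrt p+\sqrt{n\Lambda},\qquad\sum_i\rho_{ss}(\varepsilon_i,u_i,0)-n\mu\prec\sqrt n+p+\sqrt{n\Lambda}.$$
Since $s_1\prec\kappa+n^{-1/2}$, we obtain $\nabla L(b,\sqrt ns_1)\prec\sqrt\Lambda+\sqrt\kappa$. By strong convexity, the distance from $(b,\sqrt ns_1)$ to the constrained minimizer is at most a constant times the norm of this gradient. This proves the first estimate.

It follows that $\hat s-s_0\prec(1+\sqrt\Lambda)/\sqrt n$. The vector $\hat b$ minimizes $L(\cdot,\sqrt n\hat s)$ over $\mathcal C$, so $|\hat b-b|\le C|\nabla_yL(b,\sqrt n\hat s)|$. Now (16) and $\Lambda\le p$ give the second estimate. ∎

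### A.5 Proof of Theorem 3.1

Take $\ell=4$. In our normalization $\tilde\beta=z$. Lemmas A.1 and A.5 give $1_{\mathcal E}(\max_i|x_i\cdot\hat b|+|\hat s|)\prec\eta$, which proves the stated rate. Also $\max_i|x_i\cdot z|+|\tilde\sigma-1|\prec\eta$. So there is an event $\mathcal E'\subset\mathcal E$ of probability at least $1-C\Lambda$ on which both $(\hat b,\hat s)$ and $(z,\log\tilde\sigma)$ lie in $\frac18\mathcal N$. On $\mathcal E'$ the maximizer is interior, and by strict concavity it is the only root in $\mathcal N$.

Let $\varepsilon_i^\circ=(\varepsilon_i-x_i\cdot z)/\tilde\sigma$. A point $(y,s)$ is a root for the data $\varepsilon$ if and only if $((y-z)/\tilde\sigma,\,s-\log\tilde\sigma)$ is a root for the data $\varepsilon^\circ$. On $\mathcal E'$ this map sends $(\hat b,\hat s)$ into $\frac12\mathcal N$, and its inverse sends $\frac12\mathcal N$ into $\mathcal N$. So $\varepsilon^\circ$ has exactly one root in $\frac12\mathcal N$. This is the second uniqueness statement. ∎

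### A.6 Proof of Theorem 3.2

Let $(b^\circ,s^\circ)$ be the root for $\varepsilon^\circ$ in $\frac12\mathcal N$ when there is exactly one, and zero otherwise. The variables $z$, $\tilde\sigma$ and $\varepsilon^\circ$ are independent. On $\mathcal E'$,
$$\hat b=z+\tilde\sigma b^\circ,\qquad\hat s=\log\tilde\sigma+s^\circ .$$

Let $f$ be measurable with $|f|\le1$. We have $1_{\mathcal E'}(\tilde\sigma-1)b^\circ\prec\sqrt\kappa$, and $z\sim N(0,I)$ given $(\tilde\sigma,\varepsilon^\circ)$. So replacing $z+\tilde\sigma b^\circ$ by $z+b^\circ$ changes the joint law by $O(\sqrt\kappa+\Lambda)$ in total variation. By Stirling's formula, the law of $\sqrt n\log\tilde\sigma$ is within $O(\kappa+n^{-1/2})$ of $N(0,1/2)$. Therefore
$$Ef\big(\hat b,\sqrt n(\hat s-s_0)\big)=E\tilde f\big(b^\circ,\sqrt n(s^\circ-s_0)\big)+O(\sqrt\kappa+\Lambda),\tag{17}$$
where $\tilde f$ is the convolution of $f$ with $N(0,I)\otimes N(0,1/2)$. Bessel's inequality for Hermite polynomials gives $\sup|\nabla^k\tilde f|\le C_k$, uniformly in the dimension.

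*Part (b).* By Lemma A.5, $1_{\mathcal E'}(b^\circ-(b-z))\prec\sqrt\kappa$. If $f$ depends only on its first argument, (17) and Lemma A.4 give
$$Ef(\hat b)=E\tilde f(N)+E(D\tilde f)(N)+O(\Lambda^{5/8}+\sqrt\kappa).$$
The first two terms add up to $\int f\,(\phi_n+D\phi_n)$.

*Part (a).* Put $\xi(e)=\varphi(e)/\mu-(e^2-1)/2$ and $\zeta=n^{-1/2}\sum_i\xi(\varepsilon_i)$. By (14), $\xi$ is centred with variance $v_0=v_\sigma-1/2$. We have
$$(n-p)(\tilde\sigma^2-1)=\sum_i(\varepsilon_i^2-1)-(|z|^2-p).$$
With Lemma A.5, this gives $1_{\mathcal E'}(\sqrt n(s^\circ-s_0)-\zeta)\prec\sqrt\Lambda+\sqrt\kappa$. So the right side of (17) is $E\tilde f(\Theta,\zeta)+O(\sqrt\Lambda+\sqrt\kappa)$, where $\Theta=b-z$.

Let $\zeta'\sim N(0,v_0)$ be independent of $\varepsilon$, and define
$$F(y,t)=\int_0^1E\,(\partial_t\tilde f)\big(y,qt+\sqrt{1-q^2}\,\zeta'\big)\,dq .$$
This function has a bounded gradient and satisfies $tF-v_0\partial_tF=\tilde f(y,t)-E\tilde f(y,\zeta')$. Integration by parts gives
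$$E\tilde f(\Theta,\zeta)-E\tilde f(\Theta,\zeta')=E\Big[\Big(\frac1n\sum_i(\xi'S\xi)(\varepsilon_i)-v_0\Big)\partial_tF\Big]+\frac1{\sqrt n}E\Big[\nabla_yF\cdot\sum_i(S\xi)(\varepsilon_i)\partial_i\Theta\Big],$$
where $S\xi=S\varphi/\mu-e/2$ is odd and grows linearly. The first term is $O(n^{-1/2})$. On $\{\chi>0\}$, the sum in the second term equals
$$R\sum_i\psi'(r_i)(S\xi)(\varepsilon_i)x_i-\sum_i(S\xi)(\varepsilon_i)x_i .$$
This is $\prec\sqrt p$ by (T1), (T2) and $\psi'(r_i)=\psi'(\varepsilon_i)+O(|u_i|)$. On $\{\chi=0\}$ the sum is $\prec\sqrt n$, because $\Theta$ is Lipschitz. Thus the second term is $O(\sqrt\kappa+\Lambda)$.

Finally apply Lemma A.4 to $y\mapsto E\tilde f(y,\zeta')$. Its correction term is $O(\sqrt\Lambda)$. The main term $E\tilde f(N,\zeta')$ is the integral of $f$ under $N(0,\Sigma_n)\otimes N(0,v_\sigma)$. ∎

### A.7 Proof of Theorem 3.3

We first check that $c_4>0$. For $V=\psi_\alpha(\varepsilon_1)-v\varepsilon_1$, Gaussian integrals give
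$$\tfrac13E[\varepsilon_1^2V^2]-EV^2=\frac{2\alpha^2v}{(1+\alpha)(1+2\alpha)}>0 .$$
By the Cauchy–Schwarz inequality, $3EV^4\ge(E[\varepsilon_1^2V^2])^2>9(EV^2)^2$, as required.

To treat all normal laws at once we use their stability, as in Pólya's characterization. For a law $\nu$, let $\mathcal S\nu$ be the law of $(U-U')/\sqrt2$, where $U,U'$ are independent with law $\nu$. This operation at most doubles total variation distances, and $\mathcal S^2\nu=\mathcal S\nu$ for every normal $\nu$. With $\pi=\mathcal L(\hat b)$, it follows that
$$d_{TV}(\mathcal S\pi,\mathcal S^2\pi)\le6d_n .\tag{18}$$

*Part (a).* The eigenvalues of $\Sigma_n$ lie in $[1,C]$. So $D\phi_n/\phi_n$ is a Hermite polynomial of degree four whose $L^2(\phi_n)$ norm is of exact order $|M_0|=\sqrt\Lambda$. The Gaussian $L^1$ and $L^2$ norms of polynomials of fixed degree are equivalent, uniformly in the dimension [8, Chapter 5]. Hence $\int|D\phi_n|\ge c\sqrt\Lambda$. Similarly $\int|D^2\phi_n|\le C\Lambda$.

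Extend $\mathcal S$ to signed measures. Fourier transforms show that it maps $(1+tD)\phi_n$ to $(1+tD/4)^2\phi_n$. By Theorem 3.2(b), $\mathcal S\pi$ and $\mathcal S^2\pi$ are therefore within $C(\Lambda^{5/8}+\sqrt\kappa)$ of $(1+D/2)\phi_n$ and $(1+D/4)\phi_n$, respectively. Now (18) proves (a), after decreasing $\Lambda_0$.

*Part (b).* Sufficiency follows from Theorem 3.2 and (2). For necessity, take $\ell$ from condition L, so that $\eta\to0$. Suppose that $d_n\to0$ while $\Lambda$ stays bounded away from zero along a subsequence.

Let $T(y)=\sum_i\mathrm{He}_4(x_i\cdot y)$, with the variances $\tau_i$ as before. The derivatives of $T$ at $b$ are multiples of $M_3,\dots,M_0$. So $T(b)-ET(b)\prec\sqrt\Lambda$, and Lemma A.3 applies to $F=T/\sqrt\Lambda$ with $\lambda=0$. It gives
$$E\chi\Big[4T(b)+12\sum_i\big(\tau_i-\omega h_i-c_1(a)\nu_i\big)\mathrm{He}_2(u_i)-4c_4(a)\Lambda\Big]=O(\eta\Lambda).$$
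The middle sum is centred, and it is $\prec\sqrt\Lambda$ by Lemma A.3(a) and (T2). By (4),
$$ET(b)=\sum_i\operatorname{cum}_4(u_i)=(c_4+o(1))\Lambda .$$

Take independent copies $(b_k,\hat b_k)$ of $(b,\hat b)$. Put
$$b^{(2)}=\frac{b_1-b_2}{\sqrt2},\qquad b^{(4)}=\frac{b_1-b_2-b_3+b_4}2,$$
and define $\hat b^{(2)},\hat b^{(4)}$ in the same way. The latter have laws $\mathcal S\pi$ and $\mathcal S^2\pi$. Each $b^{(k)}$ is an odd Lipschitz function of a standard normal vector, with the same covariance as $b$. The argument for $M_j$ in Lemma A.2 and the additivity of cumulants give
$$\nabla T(b^{(k)})\prec\sqrt\Lambda,\qquad T(b^{(k)})-ET(b^{(k)})\prec\sqrt\Lambda,\qquad\frac{ET(b^{(k)})}\Lambda\to\frac{c_4}k .$$

Since $\kappa\to0$, Lemma A.5 gives $|\hat b^{(k)}-b^{(k)}|=o_P(\sqrt\Lambda)$. With probability tending to one, both vectors lie in the convex set $2\mathcal C$, on which $\|\nabla^2T\|\le C$. Taylor's formula then yields $T(\hat b^{(k)})-T(b^{(k)})=o_P(\Lambda)$.

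By (18), the bounded Lipschitz distance between the laws of $T(b^{(2)})/\Lambda$ and $T(b^{(4)})/\Lambda$ tends to zero. Both sequences are bounded in $L^2$, so the difference of their means tends to zero. But this difference tends to $c_4/4>0$, a contradiction. ∎
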